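# Lower Bounds for Product-Form Cholesky Factorization in Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a second-order cone program with $m$ constraints and $k$ large cones, the product-form Cholesky factorization of Goldfarb and Scheinberg spends $O(k^2m)$ operations on its updates and $O(km)$ on each solve, however sparse the data. We prove that both counts are optimal in the worst case when $k\le\sqrt m$ and the row order is prescribed, even if each row meets at most two cones. On the same problems the Sherman-Morrison-Woodbury formula needs only $O(m+k^3)$ operations. The lower bounds hold for every straight-line program that performs forward substitution with the Cholesky factor, is defined when the update vanishes, and preserves structural zeros under rounding errors. We also determine what reordering can gain in this model. If the sparse part is diagonal, $k^2\le m\le k^s$, and each row meets at most $s$ cones, with $s\ge3$ fixed, the worst-case work under the best order is $m(k^s/m)^{2/(s-1)}$ up to logarithmic factors. Finally, for unrestricted algorithms, we reduce counting 4-cliques to the problem with a prescribed order.

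**Key words.** Product-form Cholesky factorization, second-order cone programming, lower bounds, componentwise stability

## 1. Introduction

Most of the work in an interior point method for second-order cone programming (SOCP) goes into the normal equations. A large cone makes their matrix dense, but only through a term of rank two. Goldfarb and Scheinberg [7] therefore factor the sparse part and append the low-rank terms in product form. Their product-form Cholesky factorization (PFCF) builds on the updates of [1], [4], [5] and on their work for linear programming [6]. They prove that the triangular factors stay bounded near the central path under strict complementarity, and they prefer the method to the Sherman-Morrison-Woodbury (SMW) formula for its stability.

In this paper we ask how far the work required by the PFCF can be reduced. With $m$ rows and $k$ large cones, the best variants in [7, Table 1] need $\Theta(k^2m)$ multiplications for the updates, and a solve with the resulting factors needs $\Theta(km)$. Drawing on experience with dense columns in linear programming, the authors put the speed advantage of SMW at a factor of about two. In SOCP, however, the update vectors inherit the sparsity of the constraint matrix and may have only $O(m)$ nonzeros in all. SMW profits from this, while the product form fills in. It is natural to look for a better representation of the Cholesky factor $L$.

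We show that within a broad class of methods there is none. We prescribe no representation of $L$ and ask only for the vector $L^{-1}b$. The method must be a straight-line program that is defined when the update is zero. It must also return an exact zero, despite rounding errors, in every component that vanishes because of the positions of the zeros in the data. Componentwise stability implies the second property. Subtraction, division and square roots are allowed. For such programs and $m\ge k^2$ we prove the following.

* In a prescribed row order, $\Omega(k^2m)$ operations are necessary in the worst case, even if the sparse part is diagonal and each row meets at most two cones. Moreover, $\Omega(km)$ operations are necessary for each right-hand side after any amount of preprocessing (Theorem 2).
* Suppose that the sparse part is diagonal, each row meets at most $s\ge3$ cones, and the order may be chosen. For fixed $s$, the worst-case costs are $m\rho^2$ and $m\rho$ up to logarithmic factors, where
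$$\rho=\max\{1,(k^s/m)^{1/(s-1)}\}. \tag{1}$$
A nested variant of the PFCF attains them (Theorem 1), and on a suitable sparsity pattern no order does better (Theorem 3).

Consider the case $k\approx\sqrt m$, which is singled out in [7]. The PFCF takes about $m^2$ operations, the best reordering about $m^{2-1/(s-1)}$, and SMW about $m^{3/2}$. Hence for $s\ge4$, on some patterns, one triangular solve costs polynomially more in our model than solving the entire system, whatever the order.

The classical lower bounds for sparse elimination, such as [10], count the operations of one algorithm and do not apply to implicit factors. The closest antecedent of our model is the theorem of Miller [14] that a componentwise error bound forces a division-free matrix multiplication algorithm to use cubically many multiplications. Our counting adapts the exchange argument for monotone circuits of Schnorr [15] and Jerrum and Snir [11], which Komarath, Pandey and Rahul [13] related to treewidth. Since our programs may cancel terms and divide, we replace their parse trees by an identity for first-order rounding errors (Lemma 2). Jin and Xu [12] used 4-cliques to obtain conditional lower bounds for dynamic reachability, and the same graph underlies our hard instances. Theorems 2 and 3 rest on no conjecture. We know of no earlier lower bound for this problem that grows faster than the size of its input.

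In Section 2 we describe the normal equations and the model of computation. Section 3 presents the nested factorization, and Section 4 contains the lower bounds. In Section 5 we give an example which indicates that a gap between $L^{-1}b$ and the full solve remains for unrestricted algorithms.

## 2. Second-order cone programming

### 2.1. The normal equations matrix

Let the constraint matrix be $A=[A_1,\dots,A_k]$, with one block for each cone. For the primal, dual and Nesterov-Todd directions the normal equations matrix is (see [7])
$$M=\sum_{c=1}^k A_cF_cA_c^T,\qquad F_c=u_cu_c^T+\tfrac12\gamma^2(u_c)\,\mathrm{diag}(-1,I),$$
where $u_c=(u_c^0,\bar u_c)$ is interior to cone $c$ and $\gamma^2(u_c)=(u_c^0)^2-\|\bar u_c\|^2$.

A *pattern* assigns to each row $i$ a nonempty set $\mathcal C_i\subseteq\{1,\dots,k\}$ of at most $s$ cones, which the row is said to *meet*. We study
$$M=D+\sum_{c=1}^k(v_cv_c^T-w_cw_c^T)=D+VSV^T. \tag{2}$$
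Here $D=\mathrm{diag}(d_i)$ is fixed and positive, $S$ is a diagonal matrix of signs, and $v_c$ and $w_c$ are supported on the rows that meet $c$. We denote the corresponding columns of $V$ by $c^+$ and $c^-$.

Every matrix (2) with $V$ small comes from an SOCP whose constraint matrix has at most $2sm$ nonzeros. Indeed, let $E_c$ have one column for each row $i$ meeting $c$, equal to $\sqrt{d_i/|\mathcal C_i|}$ times the $i$-th unit vector. Take $A_c=[w_c,E_c]$ and $u_c^0=\sqrt{2+\|\bar u_c\|^2}$. Then (2) holds with $v_c=u_c^0w_c+E_c\bar u_c$, and the map $(w_c,\bar u_c)\mapsto(w_c,v_c)$ has an invertible derivative at the origin.

Let $M=L\tilde DL^T$ with $L$ unit lower triangular. Our problem is to compute $y=L^{-1}b$. Its *variables* are the entries of $b$ and the entries of $V$ that the pattern allows. Let $v^{(j)}$ be the transpose of row $j$ of $V$, and let the subscript $<$ select the rows before $j$. Then
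$$y_j=b_j-v^{(j)T}SV_<^T(D_<+V_<SV_<^T)^{-1}b_<. \tag{3}$$

A *path of length $\ell$ to row $j$* is a sequence of distinct nodes $n_0,\dots,n_\ell=j$, alternately rows and columns of $V$. Consecutive nodes must be joined by an allowed entry, and all rows other than $j$ must precede $j$. The variables of the path are $z_0=b_{n_0}$ and, for $1\le\nu\le\ell$, the entry $z_\nu$ joining $n_{\nu-1}$ and $n_\nu$.

The Neumann series of (3) is a sum over walks ending at $j$. Hence $y_j=0$ if every path to $j$ has a zero variable. Also, for each path to $j$, the monomial $z_0\cdots z_\ell$ comes from exactly one walk, so it has a nonzero coefficient in $y_j$.

### 2.2. Zero-preserving programs

Fix $D$, a pattern and a row order. A *program* is a sequence of values, among which are $y_1,\dots,y_m$. Each value is a variable, a real constant, a real linear combination of earlier values, or a product, quotient or square root of earlier values. We require all divisors to be nonzero and all radicands to be positive at $(V,b)=0$, and we require correctness only near that point. Every value is thus a convergent power series.

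For the lower bounds we count only products, quotients and square roots. Let $N$ be their number, and let $N_b\le N$ be the number having an operand that depends on $b$. Thus $N_b$ is the cost of a solve when all work on the matrix alone is free.

To model rounding, multiply the result of each counted operation $g$ by $1+\delta_g$, where the $\delta_g$ are arbitrary small numbers. Let $\hat y(V,b,\delta)$ be the output.

**Definition 1.** A program is *zero-preserving* if, for all $(V,b,\delta)$ near the origin and all $j$, we have $\hat y_j=0$ whenever every path to $j$ has a zero variable.

This is a weak consequence of componentwise stability. It holds if $\hat y$ is within a componentwise relative error of the exact result for data with componentwise relative perturbations. It also holds if $\hat L\hat y=b$ for some nonsingular $\hat L$ with the symbolic nonzero structure of $L$. The size of the errors is irrelevant.

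The rank-one and rank-$k$ recurrences (10), (14), (16) and (17) of [7], followed by forward substitution, are zero-preserving programs. Their tests are inactive or redundant near $V=0$, and they compute $y_j$ from the first $j$ rows alone. Consider the bipartite graph of nonzeros in these rows of $V$, and let $\Gamma$ be the component of row $j$. If every path to $j$ has a zero variable, then $b$ vanishes on $\Gamma$. By induction, every computed entry that couples $\Gamma$ to its complement is a sum of terms with an exactly zero factor. The same is then true of every entry of a transformed right-hand side on $\Gamma$.

## 3. A nested product-form factorization

Assume that $M$ is positive definite, and define
$$\Sigma_j=\Big(S+\sum_{i\le j}v^{(i)}v^{(i)T}/d_i\Big)^{-1},\qquad \xi_j=\Sigma_j\sum_{i\le j}v^{(i)}b_i/d_i .$$
The inverse exists because the leading principal minors of $M$ are nonzero. Bennett's recurrence [1], [7], combined with forward substitution, is
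$$\begin{aligned}
r&=\Sigma_{j-1}v^{(j)}, & \tilde d_j&=d_j+r^Tv^{(j)}, & y_j&=b_j-\xi_{j-1}^Tv^{(j)},\\
\Sigma_j&=\Sigma_{j-1}-rr^T/\tilde d_j, & \xi_j&=\xi_{j-1}+ry_j/\tilde d_j .
\end{aligned}\tag{4}$$

Suppose that rows $j+1,\dots,j'$ of $V$ are supported in a set $U$ of columns. Then (4) can be run on these rows using only the principal submatrix $\Sigma_j[U]$ and the subvector $\xi_j[U]$.

We can also pass over all these rows at once. Let $G$ and $\eta$ be the sums of $v^{(i)}v^{(i)T}/d_i$ and of $v^{(i)}b_i/d_i$ over them. Then $(I+\Sigma_jG)\Sigma_{j'}=\Sigma_j$ and $(I+\Sigma_jG)\xi_{j'}=\xi_j+\Sigma_j\eta$. With $X=I+\Sigma_j[U]G[U]$, restriction to $U$ gives
$$X\,\Sigma_{j'}[U]=\Sigma_j[U],\qquad X\,\xi_{j'}[U]=\xi_j[U]+\Sigma_j[U]\eta[U]. \tag{5}$$
Here $\det X=\det(\Sigma_j\Sigma_{j'}^{-1})\ne0$. We solve (5) by Gaussian elimination with partial pivoting.

We apply (5) recursively. The idea of grouping updates so that only a small submatrix of an inverse must be kept current is taken from the graph algorithms of Colbourn, Myrvold and Neufeld [2] and Harvey [8], which correspond to $s=2$.

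Let $\bar k$ be the power of two with $k\le\bar k<2k$, and let $\lambda=\lfloor\log_2(k/\rho)\rfloor$. Write each $\mathcal C_i$ as a point of $\{1,\dots,\bar k\}^s$, repeating cones if necessary. Bisect this cube along the coordinates in cyclic order, to obtain a binary tree of boxes of depth $s\lambda$. Order the rows by their leaves, from left to right. For each box, let $U$ consist of the columns of the cones that occur in its $s$ sides.

The *nested method* first accumulates $G$ and $\eta$ for all boxes, from the leaves upward. It then starts at the root with $\Sigma_0=S$ and $\xi_0=0$. Each box receives the values of $\Sigma[U]$ and $\xi[U]$ that hold just before its first row. An internal box passes their restrictions to its left child, advances them over the rows of that child by (5), and passes the new restrictions to its right child. A leaf runs (4).

**Theorem 1.** *Let $M$ in (2) be positive definite, with $s\ge3$ and $m\ge k\ge2$. In its own row order, the nested method computes $\tilde D$ and $L^{-1}b$ in $O(s^3m\rho^2)$ arithmetic operations if $s\ge4$, and in $O(m\rho^2\log k)$ if $s=3$. Each further right-hand side costs $O(s^2m\rho)$. Near $V=0$ the method is a zero-preserving program.*

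*Proof.* Correctness follows from (4) and (5). For $1\le l\le\lambda$, fewer than $2^{sl}$ boxes have depth in $[s(l-1),sl)$, and each has $|U|\le8sk/2^l$. A leaf has $|U|\le8s\rho$. The work is therefore
$$O\Big(s^2m\rho^2+s^3k^3\sum_{l=1}^{\lambda}2^{(s-3)l}\Big).$$
By (1), $k2^{(s-1)\lambda}\le m$ and $k2^{-\lambda}\le2\rho$. Hence $k^32^{(s-3)\lambda}\le4m\rho^2$, which gives the first claim.

If the matrices and the vectors $r$ are stored, a further right-hand side costs
$$O\Big(sm\rho+s^2k^2\sum_{l=1}^{\lambda}2^{(s-2)l}\Big)=O(s^2m\rho).$$

Near $V=0$ each $X$ is close to $I$, so no interchanges occur. The value $y_j$ is computed from the first $j$ rows alone, and the argument following Definition 1 applies. □

We make no claim about the accuracy of (5) near the boundary of the cone. The role of Theorem 1 is to show that the exponents in Section 4.3 are the right ones.

For comparison, SMW forms and factors $S+V^TD^{-1}V$ and returns $M^{-1}b$ without computing $L$. Table 1 collects the counts. All implied constants in this paper are absolute unless $s$ is said to be fixed.

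**Table 1.** Work for the matrix (2) with $m\ge k^2$. The lower bounds are for zero-preserving programs on worst-case patterns.

| | First right-hand side | Each further one |
|---|---|---|
| SMW | $O(s^2m+k^3)$ | $O(sm+k^2)$ |
| PFCF [7] | $O(k^2m)$ | $O(km)$ |
| Lower bound, prescribed order, $s=2$ | $\Omega(k^2m)$ | $\Omega(km)$ |
| Nested method, $s\ge4$ | $O(s^3m\rho^2)$ | $O(s^2m\rho)$ |
| Lower bound, every order, $s\ge3$ | $\Omega(m\rho^2/(s^3\log k))$ | $\Omega(m\rho/(s^2\log k))$ |

## 4. Analysis

Throughout this section the program is zero-preserving. We assign each path to an operation that helps to form its monomial. We then show that two paths assigned to the same operation can exchange pieces, which forces them to have much in common. The signs in $S$ play no part.

### 4.1. Paths and operations

Fix an output $y_j$. For a counted operation with value $g$, let $\bar g$ be the derivative of $y_j$ with respect to an additive perturbation of $g$. Then $\partial\hat y_j/\partial\delta_g=g\bar g$ at $\delta=0$. Define three power series by
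$$(\phi_0,\phi_1,\phi_2)=\begin{cases}(\bar g,\ g_1,\ g_2)&\text{if }g=g_1g_2,\\ (-\bar g/g_2,\ g,\ g_2)&\text{if }g=g_1/g_2,\\ (-\bar g/(2g),\ g,\ g)&\text{if }g=\sqrt{g_1}.\end{cases}\tag{6}$$
In each case $\phi_0\phi_1\phi_2$ is a nonzero constant times $g\bar g$. Only $\phi_0$ depends on $j$. We say that a monomial *occurs* in a series if its coefficient is nonzero.

**Lemma 1.** *Choose one monomial occurring in each of $\phi_0,\phi_1,\phi_2$, and let $Z$ be the set of variables in these three monomials. Then $Z$ contains all the variables of some path to $j$.*

*Proof.* Set the variables outside $Z$ to zero. The three series remain nonzero, and hence so does their product. Therefore $\partial\hat y_j/\partial\delta_g$ does not vanish identically on this coordinate subspace. If $Z$ contained no path to $j$, Definition 1 would make $\hat y_j$ vanish there for all small $\delta$. □

Call a nonempty family $\mathcal B$ of subsets of $\{0,\dots,\ell\}$ *admissible* if each member has at least two elements and any two members intersect. Such families play the part of the brambles of Seymour and Thomas [16].

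**Lemma 2.** *Let $\mathcal B$ be admissible. For every path of length $\ell$ to $j$ there are a counted operation and a coloring $\chi:\{0,\dots,\ell\}\to\{0,1,2\}$ such that*

*(i) for $\kappa=0,1,2$, the monomial $\prod_{\chi(\nu)=\kappa}z_\nu$ occurs in $\phi_\kappa$;*

*(ii) no member of $\mathcal B$ is monochromatic, and some member avoids the color $0$.*

*Proof.* Set all variables outside the path to zero, and work in the ring $\mathbf R[z_0,\dots,z_\ell]/(z_0^2,\dots,z_\ell^2)$. Let $J$ be the ideal spanned by the monomials whose index sets contain a member of $\mathcal B$. Since any two members intersect, $J^2=0$. Write each element as $g=g^\circ+g^\bullet$, where $g^\bullet\in J$ and $g^\circ$ is a combination of the other monomials. Then
$$(g_1g_2)^\bullet=g_2g_1^\bullet+g_1g_2^\bullet+(g_1^\circ g_2^\circ)^\bullet. \tag{7}$$
Applying (7) to $g_1=gg_2$ for a quotient, and to $g_1=g^2$ for a square root, gives respectively
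$$g^\bullet=\frac{g_1^\bullet}{g_2}-\frac{g\,g_2^\bullet}{g_2}-\frac{(g^\circ g_2^\circ)^\bullet}{g_2},\qquad
g^\bullet=\frac{g_1^\bullet}{2g}-\frac{(g^\circ g^\circ)^\bullet}{2g}. \tag{8}$$
The denominators are invertible because their constant terms are nonzero.

Variables and constants have $g^\bullet=0$, and the map $g\mapsto g^\bullet$ is linear. Thus the elements $g^\bullet$ propagate through the program exactly as first-order perturbations do, with the last term of (7) or (8) added at each counted operation. By the chain rule and (6),
$$y_j^\bullet=\sum_{\text{counted operations}}\phi_0\,(\phi_1^\circ\phi_2^\circ)^\bullet. \tag{9}$$

The monomial $z_0\cdots z_\ell$ occurs on the left, so it occurs in some term on the right. Hence there is a partition $P_0,P_1,P_2$ of the indices whose monomials occur in $\phi_0$, $\phi_1^\circ$ and $\phi_2^\circ$, and for which $P_1\cup P_2$ contains a member of $\mathcal B$. The set $P_0$ is disjoint from that member, so it contains no member. Neither do $P_1$ and $P_2$, by the definition of $g^\circ$. Give $P_\kappa$ the color $\kappa$. □

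We extend every coloring by $\chi(\ell+1)=0$.

**Lemma 3.** *Let $\mathcal B$ be admissible, and let a probability distribution on paths of length $\ell$ be given. There are a coloring $\chi$ satisfying (ii) and a set $\mathcal Q$ of paths, of probability at least $(3\ell+3)^{-(\ell+1)}/N$, such that for all $\pi,\pi'\in\mathcal Q$:*

*(a) if $0\le\nu\le\ell$ and $\chi(\nu)\ne\chi(\nu+1)$, then $n_\nu(\pi)=n_\nu(\pi')$;*

*(b) if $\nu<\ell$ is even and $\chi(\nu)\ne\chi(\ell)$, then row $n_\nu(\pi')$ precedes row $n_\ell(\pi)$.*

*If every member of $\mathcal B$ contains $0$, then $N$ may be replaced by $N_b$.*

*Proof.* Give each row and column an independent uniform *level* in $\{0,\dots,\ell\}$. By averaging, we can fix the levels so that the paths in which every $n_\nu$ has level $\nu$ have probability at least $(\ell+1)^{-(\ell+1)}$. Classify these paths by an operation and a coloring supplied by Lemma 2, and let $\mathcal Q$ be a most probable class. There are at most $3^{\ell+1}N$ classes. If every member of $\mathcal B$ contains $0$, then $\chi(0)\ne0$ by (ii). In that case $\phi_1$ or $\phi_2$ depends on $b$, and there are at most $3^{\ell+1}N_b$ classes.

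Take $\pi,\pi'\in\mathcal Q$ and a color $\kappa$. Form a set $Z$ by taking $z_\nu$ from $\pi'$ if $\chi(\nu)=\kappa$, and from $\pi$ otherwise. Let $j^*$ be the last row of $\pi'$ if $\kappa=0$, and of $\pi$ otherwise. By (i) and Lemma 1, $Z$ contains a path to $j^*$.

The only entry of $b$ in $Z$ is at level $0$, the row $j^*$ has level $\ell$, and $Z$ has exactly one entry of $V$ between each two consecutive levels. Therefore the elements of $Z$, in their given order, form a path to $j^*$.

Now choose $\kappa=\chi(\nu)$. In (a) with $\nu<\ell$, the variables $z_\nu$ of $\pi'$ and $z_{\nu+1}$ of $\pi$ must share their node of level $\nu$. In (a) with $\nu=\ell$, we have $\kappa\neq0$, so the variable $z_\ell$ of $\pi'$ lies in row $j^*=n_\ell(\pi)$. In (b), the new path passes through $n_\nu(\pi')$ and ends at $n_\ell(\pi)$. □

The following simple bound will cover small values of the parameters.

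**Lemma 4.** *For every pattern and order, $N_b\ge m-k$.*

*Proof.* At least $m-k$ rows $j$ share a cone $c$ with an earlier row $i$. For such a row, $b_iV_{i,c^+}V_{j,c^+}$ occurs in $y_j$ and in no other output. These outputs are therefore linearly independent modulo the span of the entries of $b$ and the functions of $V$ alone. Modulo that span, every value in the program is a linear combination of the results of the $N_b$ operations. □

### 4.2. A prescribed order

We say that an ordered pattern contains a *$(T,n,K)$-system* if the following two conditions hold.

**(W1)** There are $T$ *windows*, each lying entirely before the next. A window consists of $4n$ rows, not necessarily consecutive,
$$p_1<\dots<p_n<q_1<\dots<q_n<i_1<j_1<i_2<j_2<\dots<i_n<j_n.$$
Each row $r$ of a window has a *label* $c(r)\in\mathcal C_r$, and the labels within a window are distinct.

**(W2)** There are six disjoint sets $R_1,\dots,R_6$ of rows outside the windows. For any two rows $r<r'$ of one window there is a set $H(r,r')$ of $K$ cones with the following property. For each $h\in H(r,r')$, each $c\in\{c(r),c(r')\}$ and each $l\le6$, some row of $R_l$ precedes $r'$ and meets both $c$ and $h$.

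**Lemma 5.** *Suppose that the ordered pattern contains a $(T,n,K)$-system with $K\ge30$, and let $\theta=\min\{n,K/s\}$. Then $N=\Omega(T\theta^3)$ and $N_b=\Omega(T\theta^2)$.*

*Proof.* Choose a window uniformly. In it choose, uniformly and independently, a row $p$ among $p_1,\dots,p_n$, a row $q$ among $q_1,\dots,q_n$, and one of the $n$ pairs $(i,j)=(i_l,j_l)$. Then choose
$$h_1\in H(p,i),\qquad h_2\in H(p,q),\qquad h_3\in H(q,j)$$
uniformly and independently. The four labels and $h_1,h_2,h_3$ are distinct with probability at least $1-15/K\ge1/2$. We condition on this event, which at most doubles any probability.

By (W2) we can select rows $r_l\in R_l$ that complete the following path to $j$, with nodes numbered from $0$ to $18$:
$$i,\ c(i)^+,\ \underbrace{r_1,\ h_1^+,\ r_2,\ c(p)^+,\ p,\ c(p)^-}_{2,\dots,7},\ \underbrace{r_3,\ h_2^+,\ r_4,\ c(q)^+,\ q,\ c(q)^-}_{8,\dots,13},\ \underbrace{r_5,\ h_3^+,\ r_6,\ c(j)^+}_{14,\dots,17},\ j .$$
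Apply Lemma 3 to the family consisting of
$$B_0=\{6,12,18\},\quad B_1=\{2,\dots,8\},\quad B_2=\{8,\dots,14\},\quad B_3=\{14,\dots,18\}\cup\{0,1,2\}.$$
These sets intersect pairwise. None is monochromatic, and each yields a restriction on $\mathcal Q$.

1. From $B_0$ we have $\chi(6)\ne\chi(18)$ or $\chi(12)\ne\chi(18)$. By (b), no path in $\mathcal Q$ has a later window than another. Hence the window is fixed.

2. From $B_1$ and (a), one of the nodes $2,\dots,7$ is fixed. If it is one of $2,3,4$, then $h_1$ lies in a fixed set of at most $s$ cones. Otherwise $p$ is fixed, since the labels in the window are distinct.

3. From $B_2$, in the same way, either $h_2$ lies in a fixed set of at most $s$ cones or $q$ is fixed.

4. From $B_3$, either one of the nodes $14,15,16,17,0,1$ is fixed or $\chi(0)\ne\chi(18)$. Each of the nodes $14,15,16$ confines $h_3$ to at most $s$ cones. Each of the nodes $17,0,1$ fixes the pair $(i,j)$. If $\chi(0)\ne\chi(18)$, then by (b) any two pairs that occur satisfy $i'<j$ and $i<j'$. By the order in (W1) they coincide.

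Given the window, the choices of $p$, $q$ and $(i,j)$ are independent, and each value has probability $1/n$. Given these, the $h_l$ are independent, and each lies in a specified set of at most $s$ cones with probability at most $s/K$. Allowing for the conditioning, $\mathcal Q$ has probability at most $2/(T\theta^3)$. Lemma 3 gives $N=\Omega(T\theta^3)$.

For $N_b$, choose the window, $p$, $q$ and $h\in H(p,q)$ as before, conditioned on $h\notin\{c(p),c(q)\}$. Use the path
$$p,\ c(p)^+,\ r_1,\ h^+,\ r_2,\ c(q)^+,\ q$$
and the family $\mathcal B=\{\{0,2\}\}$. By (ii), the colors $\chi(0)$ and $\chi(2)$ are distinct and nonzero.

If $\chi(6)\ne0$, then (a) fixes $q$. If $\chi(6)=0$, then (b) applies with $\nu=0$. In either case the window is fixed. Since $\chi(0)\ne\chi(2)$, node $0$ or node $1$ is fixed, and so is $p$. Since $\chi(2)\ne\chi(7)$, one of the nodes $2,\dots,6$ is fixed, so either $h$ is confined to at most $s$ cones or $q$ is fixed. Hence $\mathcal Q$ has probability at most $2/(T\theta^2)$, and the last statement of Lemma 3 applies. □

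We can now prove that the counts in [7] have the optimal order.

**Theorem 2.** *Let $k\ge2$ and $m\ge k^2$. There is an ordered pattern, with each row meeting at most two cones, on which every zero-preserving program for $L^{-1}b$ has*
$$N=\Omega(k^2m),\qquad N_b=\Omega(km).$$

*Proof.* For $k<96$ use Lemma 4. Otherwise let $k'=4\lfloor k/12\rfloor\ge32$. Begin with six rows for each two-element subset of $\{1,\dots,k'\}$, and put one of the six in each $R_l$. This uses at most $3k'^2\le m/3$ rows. Let the remaining rows run cyclically through the sets $\{1\},\dots,\{k'\}$.

Each complete cycle is a window with $n=k'/4$, and there are at least $\lfloor2m/(3k')\rfloor$ of them. Condition (W2) holds with $H=\{1,\dots,k'\}$. Lemma 5 applies with $\theta=k'/4$. □

### 4.3. An arbitrary order

The pattern above becomes easy when its rows are sorted. To defeat every order we need two expansion properties.

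**Lemma 6.** *Let $s\ge3$, $k'\ge2$, $m'\ge50k'^2$ and $1\le u\le k'$ be integers with $m'(u/k')^s\le u$, and let $\Lambda=\lceil6u\log_2k'\rceil$. There is a list of $m'$ nonempty subsets of $\{1,\dots,k'\}$, each of size at most $s$, such that*

*(E1) the union of any $\Lambda$ members of the list has more than $u$ elements;*

*(E2) for any subsets $W_1,\dots,W_{k'}$ of $\{1,\dots,k'\}$ of size at most $0.51k'$, at most $0.89m'$ members $f$ satisfy $f\subseteq W_c$ for some $c\in f$.*

*Proof.* Form each member independently as the set of entries of a uniform random $s$-tuple. The probability that (E1) fails is at most
$$k'^{\,u}\binom{m'}{\Lambda}\Big(\frac u{k'}\Big)^{s\Lambda}\le k'^{\,u}\Big(\frac{eu}{\Lambda}\Big)^{\Lambda}\le k'^{\,u}2^{-\Lambda}<\frac12 .$$

For fixed $W_1,\dots,W_{k'}$, a member has the property in (E2) with probability at most $s(0.51)^{s-1}<0.79$. By Hoeffding's inequality [9], more than $0.89m'$ members have it with probability at most $e^{-2(0.1)^2m'}\le e^{-k'^2}$. There are at most $2^{k'^2}$ choices of the sets $W_c$, so (E2) also fails with probability less than $1/2$. □

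**Theorem 3.** *Let $s\ge3$, $k\ge2$ and $m\ge k^2$, and let $\rho$ be given by (1). There is a pattern, with each row meeting at most $s$ cones, such that for every row order, every zero-preserving program for $L^{-1}b$ has*
$$N=\Omega\Big(\frac{m\rho^2}{s^3\log k}\Big),\qquad N_b=\Omega\Big(\frac{m\rho}{s^2\log k}\Big).$$

*Proof.* If $\rho\le10^5s$, both bounds follow from Lemma 4. Assume therefore that $k\ge\rho>10^5s$, and put
$$k'=\lfloor k/20\rfloor,\qquad m'=\lfloor m/7\rfloor,\qquad u=\lfloor\rho/100\rfloor .$$
Then $m'\ge m/8\ge50k'^2$ and $1\le u\le k'$. Since $100^{s-1}\ge21^s$ and $k'\ge k/21$,
$$u^{s-1}\le\frac{k^s}{21^s\,m}\le\frac{k'^{\,s}}{m'} .$$
Thus Lemma 6 applies. Let the pattern have seven rows, called *copies*, for each member of its list. The at most six remaining rows are arbitrary.

Fix any row order. For $l\le6$, let $R_l$ consist of the $l$-th copy of each member, counted in this order. Arrange the members according to the positions of their seventh copies.

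For $c\in f$, let $W(f,c)$ be the union of the members that contain $c$ and come no later than $f$. Call $f$ *late* if $|W(f,c)|>0.51k'$ for every $c\in f$. For fixed $c$ the sets $W(f,c)$ are nested. Let $W_c$ be the largest of them that has size at most $0.51k'$, or the empty set if there is none. If $f$ is not late, then $f\subseteq W(f,c)\subseteq W_c$ for some $c\in f$. By (E2), at least $0.11m'$ members are late.

From the late members form $T=\lfloor0.11m'/\Lambda\rfloor$ consecutive groups of size $\Lambda$. Since $\Lambda\le7k'\log_2k'$, we have $T\ge1$, and hence
$$T=\Omega\big(m/(\rho\log k)\big).$$
By (E1), in each group more than $u/s$ members contain a cone that is absent from the earlier members of the group. Let $n=\lfloor u/(4s)\rfloor$. Take the first $4n$ such members and label each with such a cone. Their seventh copies form a window, and (W1) holds.

Let $r<r'$ be rows of one window, belonging to the members $f$ and $f'$. As both members are late, $W(f,c(r))$ and $W(f',c(r'))$ have more than $0.02k'$ elements in common. Choose $K=\lfloor k'/50\rfloor\ge30$ of these as $H(r,r')$. For $h\in H(r,r')$ and $c\in\{c(r),c(r')\}$, some member no later than $f'$ contains both $c$ and $h$. Its first six copies precede $r'$, which proves (W2).

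Finally, $\theta=\min\{n,K/s\}=\Omega(\rho/s)$, and Lemma 5 gives both bounds. □

**Corollary 1.** *Consider zero-preserving programs for (2), with a free choice of row order.*

*(i) For fixed $s\ge3$ and $k=\lfloor\sqrt m\rfloor$, the worst-case cost of computing $L^{-1}b$ is $m^{2-1/(s-1)}$, to within a factor $O(\log m)$ in either direction.*

*(ii) For $2\le k\le\sqrt m$, some pattern with $O(\log m)$ cones per row requires $\Omega(k^2m/\log^4m)$ operations in every order.*

*Proof.* In (i), $m\rho^2=\Theta(m^{2-1/(s-1)})$, and Theorems 1 and 3 apply. In (ii), take $s=\lceil\log_2m\rceil+1$, so that $\rho\ge k/2$. □

These bounds concern the triangular factor. They do not apply to a block factorization whose diagonal blocks are left unfactored, or to other methods that solve the system without computing $L^{-1}b$.

## 5. An example for unrestricted algorithms

Some hypothesis is needed in Theorem 2. Applying (5) to blocks of $k$ rows, and forming and factoring each diagonal block with fast matrix multiplication, reduces the exponent of $k$. The next example indicates that this does not close the gap to SMW. It follows the idea, used for dynamic graph problems in [12], of letting one vertex of a 4-clique vary with time.

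**Theorem 4.** *Suppose that an algorithm computes each component of $L^{-1}b$, in the prescribed order, to absolute accuracy $10^{-20}m^{-18}$ in time $\tau(m)$ on all instances of (2) with $D=I$, $k=\sqrt m$, $s=2$, $\|M-I\|\le1/2$, $b\in\{0,\pm1\}^m$ and rational entries of $O(\log m)$ bits. Then the 4-cliques of a graph on $n$ vertices can be counted in time $\tau(9n^2)+O(n^2)$.*

*Proof.* Let $B$ be the adjacency matrix, let $\Delta_t=\mathrm{diag}(B_{t1},\dots,B_{tn})$, and let $\varepsilon=1/(1000n^3)$. Take three sets of $n$ cones, and arrange their columns in six layers, each indexed by the vertices. The plus and minus columns of the three sets form layers $1$ and $6$, layers $2$ and $3$, and layers $4$ and $5$, respectively. Let $e_{l,a}$ be the unit vector of vertex $a$ in layer $l$.

We list the rows of $V$ in order, with $b_i=0$ unless stated otherwise. Write $G$ for $\varepsilon^{-2}\sum v^{(i)}v^{(i)T}$, summed over the rows listed so far.

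First, for every ordered pair $(a,a')$ with $B_{aa'}=1$ and for $l=1,3,5$, list the row $\varepsilon(e_{l,a}+e_{l+1,a'})$. The blocks $(1,2)$, $(3,4)$ and $(5,6)$ of $G$ now equal $B$. Then do the following for $t=1,\dots,n$.

1. List at most $2n$ rows $\varepsilon(e_{l,a}\pm e_{l+1,a})$, with $l=2,4$, so that the blocks $(2,3)$ and $(4,5)$ of $G$ become $\Delta_t$.
2. For each vertex $c$, list the three rows $\varepsilon e_{1,c}$, $\varepsilon e_{6,c}$, $\varepsilon e_{1,c}$, with right-hand sides $1,0,-1$.

This gives at most $8n^2$ rows, and we append zero rows until $m=9n^2=k^2$. Each row has at most two nonzeros and each column at most $3n$. Hence $\|G\|\le6n$ throughout, and $\|M-I\|\le6n\varepsilon^2\le1/2$.

Let $j$ be the middle row listed for $t$ and $c$, and take $G$ just before it. By (4),
$$y_j=-\varepsilon^2e_{6,c}^T(S+\varepsilon^2G)^{-1}e_{1,c}=-\varepsilon^2\sum_{l\ge0}e_{6,c}^T(-\varepsilon^2SG)^lSe_{1,c}.$$
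Since $G$ is block tridiagonal, the terms with $l<5$ vanish. The term with $l=5$ contributes $\pm\varepsilon^{12}\sigma_{tc}$, where $\sigma_{tc}=(B\Delta_tB\Delta_tB)_{cc}$ is a nonnegative integer. The remaining terms contribute at most $2\varepsilon^2(6n\varepsilon^2)^6\le\varepsilon^{12}/8$ in absolute value.

The error of the algorithm is less than $\varepsilon^{12}/4$, so rounding recovers every $\sigma_{tc}$. Finally,
$$\sum_{t,c}B_{tc}\sigma_{tc}=\sum_{t,c,a,a'}B_{tc}B_{ta}B_{ta'}B_{ca}B_{aa'}B_{a'c},$$
which is 24 times the number of 4-cliques. □

Thus a forward substitution as fast as the $O(m^{3/2})$ SMW solve would count 4-cliques in time $O(n^3)$. To our knowledge no such algorithm is known. The standard method [3] takes the time needed to multiply an $n\times n^2$ matrix by an $n^2\times n$ matrix.

## References

1. J. M. Bennett, "Triangular factors of modified matrices", *Numerische Mathematik*, **7**, (1965), pp. 217-221.
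2. C. J. Colbourn, W. J. Myrvold and E. Neufeld, "Two algorithms for unranking arborescences", *Journal of Algorithms*, **20**, (1996), pp. 268-281.
3. F. Eisenbrand and F. Grandoni, "On the complexity of fixed parameter clique and dominating set", *Theoretical Computer Science*, **326**, (2004), pp. 57-67.
4. R. Fletcher and M. J. D. Powell, "On the modification of $LDL^T$ factorizations", *Mathematics of Computation*, **28**, (1974), pp. 1067-1087.
5. P. E. Gill, W. Murray and M. A. Saunders, "Methods for computing and modifying the $LDV$ factors of a matrix", *Mathematics of Computation*, **29**, (1975), pp. 1051-1077.
6. D. Goldfarb and K. Scheinberg, "A product-form Cholesky factorization method for handling dense columns in interior point methods for linear programming", *Mathematical Programming*, **99**, (2004), pp. 1-34.
7. D. Goldfarb and K. Scheinberg, "Product-form Cholesky factorization in interior point methods for second-order cone programming", *Mathematical Programming*, **103**, (2005), pp. 153-179.
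8. N. J. A. Harvey, "Algebraic algorithms for matching and matroid problems", *SIAM J. on Computing*, **39**, (2009), pp. 679-702.
9. W. Hoeffding, "Probability inequalities for sums of bounded random variables", *J. American Statistical Association*, **58**, (1963), pp. 13-30.
10. A. J. Hoffman, M. S. Martin and D. J. Rose, "Complexity bounds for regular finite difference and finite element grids", *SIAM J. on Numerical Analysis*, **10**, (1973), pp. 364-369.
11. M. Jerrum and M. Snir, "Some exact complexity results for straight-line computations over semirings", *Journal of the ACM*, **29**, (1982), pp. 874-897.
12. C. Jin and Y. Xu, "Tight dynamic problem lower bounds from generalized BMM and OMv", arXiv:2202.11250, 2022.
13. B. Komarath, A. Pandey and C. S. Rahul, "Graph homomorphism polynomials: algorithms and complexity", arXiv:2011.04778, 2020.
14. W. Miller, "Computational complexity and numerical stability", *SIAM J. on Computing*, **4**, (1975), pp. 97-107.
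15. C. P. Schnorr, "A lower bound on the number of additions in monotone computations", *Theoretical Computer Science*, **2**, (1976), pp. 305-315.
16. P. D. Seymour and R. Thomas, "Graph searching and a min-max theorem for tree-width", *J. Combinatorial Theory, Series B*, **58**, (1993), pp. 22-33.
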